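# Optimal estimation of pure states beyond quadratic loss: collective measurements gain a factor of two

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the loss is locally quadratic, an unknown pure state can be estimated optimally one copy at a time, for instance with displaced-null measurements. We show that this fails for other convex losses, and we find the largest possible gain from collective measurements.

We first treat a qubit with fourth-power loss. A null measurement that waits for four clicks beats every asymptotically normal estimator, and a collective measurement beats every separable one. We then prove that, for a completely unknown state, the quantum Cramér–Rao bound holds for all even convex losses. Hence $2n$ copies measured one by one are asymptotically at least as good as $n$ copies measured jointly. Our main result is that the constant 2 is sharp. There are families of observables whose expectations, estimated in the maximum norm, require almost twice as many copies with any separable measurement as with a collective one. The Cramér–Rao bound extends to mixed states, where it determines the local high-precision sample complexity of shadow tomography within a factor of two, in every norm.

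## I. Introduction and main results

A basic question in quantum statistics is how much is gained by measuring many copies of a state jointly [1]. For pure states there is a gain at small sample sizes [2,3], but for the usual figures of merit it vanishes asymptotically [4,5]. Matsumoto showed that the Holevo bound of a pure state model is attained locally on a single copy [6]. Girotti, Godley and Guţă made this operational: their displaced-null measurements act on one copy at a time and are asymptotically optimal for every locally quadratic loss [7].

These results suggest that collective measurements are asymptotically unnecessary for pure states. However, many tasks are not quadratic. An important example is the estimation of a list of expectation values, judged by the largest error. In classical statistics the distinction is harmless, since one normal limit law is optimal for all even convex losses [8]. In this paper we show that the quantum situation is different, and we determine by how much. Throughout, the state is completely unknown, and risks are local asymptotic minimax risks.

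#### Null measurements and non-Gaussian errors

In [7] the measurement basis is displaced from a preliminary estimate by much more than $n^{-1/2}$. There are then many clicks, and the error is asymptotically normal. If the displacement is of order $n^{-1/2}$, each click instead leaves a nearby zero in the likelihood. Such zeros can be used to shape the distribution of the error.

Theorem 1 concerns a qubit with fourth-power loss. Four suitably placed zeros give a smaller risk than any normal limit law. The optimal error distribution, on the other hand, has more zeros than a separable measurement can produce. Collective measurements are therefore strictly better at leading order.

#### The largest advantage of collective measurements

Let $F$ be the quantum Fisher information. Theorem 2 states that, for every even convex loss, no measurement does better than a normal error with covariance $F^{-1}$. A normal error with covariance $2F^{-1}$ is attainable one copy at a time, so collective measurements save at most half of the copies. Theorem 3 shows that they can save almost half. In the notation of section II,

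$$
\sup_{d}\ \sup_{\ell\text{ a norm}}\left(\frac{R_{\rm sep}(\ell)}{R_{\rm col}(\ell)}\right)^2=2 .
$$

The supremum is approached by maximum norms of expectation values. For these norms a collective measurement almost removes the cost of incompatibility, while every separable measurement pays almost all of it.

#### Relation to earlier work

For quadratic losses the Holevo bound lies between the quantum Cramér–Rao bound (QCRB) and twice that bound [9,10]. The covariance $2F^{-1}$ is attained by Fisher-symmetric measurements for pure states [11], and through purification for mixed states [12]. That factor of two measures incompatibility. For pure states it is the same for separable and collective measurements.

The asymptotic lower bounds of [13,14] concern quadratic losses and, in [13], certain tail probabilities. Chen, Gong and Zhou [15] characterise high-precision shadow tomography with single-copy measurements. Their result holds up to logarithmic factors and, for general $p$-norms, for a restricted class of estimators. Their bounds lose a factor $c$ for $c$-copy measurements.

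Theorem 2 rests on a comparison of Husimi distributions with a Gaussian in the convex order, which to our knowledge is new. The closest result is a correlation inequality of Barthe and Cordero-Erausquin [16], which covers phase-invariant losses. Wehrl-type inequalities (see [17]) concern convex functions of the density rather than of the error. Our proof combines Carlen's identity for Fisher information [18] with Eldan's stochastic localisation [19], in a form used in [20]. The measurement in Theorem 3 is built with Hörmander's $L^2$ estimate [21] and Bombieri's singular weight [22].

Section II sets up the problem, and section III treats the qubit. Sections IV and V prove the two halves of the factor of two. Section VI deals with mixed states. The longer proofs are in the appendices.

## II. The local estimation problem

### A. Strategies and risks

Fix a unit vector $|0\rangle\in\mathbb C^d$ and identify its orthogonal complement with $\mathbb C^m$, $m=d-1$. Inner products are antilinear in the first argument. We are given $n$ copies of

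$$
\psi_z=\frac{\phi_z}{\|\phi_z\|},\qquad \phi_z=|0\rangle+\frac{z}{\sqrt n},\qquad z\in\mathbb C^m .
$$

Let $\gamma(dz)=\pi^{-m}e^{-|z|^2}dz$, and let $Z$ have law $\gamma$. Each real coordinate of $Z$ has variance $1/2$. The quantum Fisher information of the $n$ copies at $z=0$ is $F=4\cdot\mathbf 1$. Thus $Z/\sqrt2$ has covariance $F^{-1}$, and $Z$ has covariance $2F^{-1}$.

A *loss* is an even convex function $\ell:\mathbb C^m\to[0,\infty)$ with $\ell(0)=0$. A *strategy* is a measurement with outcome $\omega$, together with an estimator $\hat z(\omega)$. After refining the outcomes, the measurement has the form $|V_\omega\rangle\langle V_\omega|\,\lambda(d\omega)$. The likelihood is

$$
p_z(\omega)=\frac{|f_\omega(z)|^2}{(1+|z|^2/n)^n},\qquad f_\omega(z)=\langle V_\omega,\phi_z^{\otimes n}\rangle, \tag{1}
$$

where $f_\omega$ is a holomorphic polynomial. We consider three classes of strategies.

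- *Collective* strategies are unrestricted.
- *Separable* strategies admit a refinement with $V_\omega=v_1(\omega)\otimes\dots\otimes v_n(\omega)$.
- *Sequential* strategies measure one copy at a time, possibly with a fresh ancilla, in a way that may depend on all earlier outcomes. They are separable.

The local asymptotic minimax risk of a class $\mathcal C$ is

$$
R_{\mathcal C}(\ell)=\sup_{r>0}\ \liminf_{n\to\infty}\ \inf_{\mathcal C}\ \sup_{|z|\le r}\mathbb E_z\,\ell(z-\hat z).
$$

Clearly $R_{\rm col}\le R_{\rm sep}\le R_{\rm seq}$. Using $tn$ copies instead of $n$ amounts to replacing $\ell$ by $\ell(\cdot/\sqrt t)$. For a norm, the squared ratio of two risks is therefore the ratio of the numbers of copies needed for the same accuracy.

### B. Errors and Husimi distributions

Let $\mathcal F$ be the Fock space of entire functions in $L^2(\gamma)$. A unit vector $g\in\mathcal F$ has *Husimi distribution* $|g|^2\gamma$. A sequence of strategies has *limit law* $W$ if $z_n-\hat z$ converges in law to $W$ under $\mathbb P_{z_n}$, for every bounded sequence $z_n$. The first lemma collects standard facts.

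**Lemma 1.**

*(i) If a sequence of strategies in $\mathcal C$ has limit law $W$, then $R_{\mathcal C}(\ell)\le\mathbb E\ell(W)$.*

*(ii) There is a sequential strategy on $\lfloor tn\rfloor$ copies with limit law $Z/\sqrt t$. We call it the heterodyne estimator.*

*(iii) Every Husimi distribution is the limit law of a sequence of collective strategies.*

Conversely, for a suitable prior the posterior is exactly a Husimi distribution, even at finite $n$.

**Lemma 2.** *Suppose that $\ell^{1/p}$ is Lipschitz for some $p\ge1$. Let $h>1$ and $R>R_{\mathcal C}(\ell)$. Then for some $n$ there is a strategy in $\mathcal C$ whose average risk is less than $R$, under the prior with density proportional to $(1+|z|^2/n)^ne^{-h|z|^2}$. Given $\omega$, the variable $\sqrt h\,(z-\hat z)$ has law $|g_\omega|^2\gamma$, where*

$$
g_\omega(w)\ \propto\ f_\omega\big(\hat z+w/\sqrt h\big)\,e^{-\sqrt h\langle\hat z,w\rangle}. \tag{2}
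$$

Letting $h\downarrow1$ shows that, if $\ell$ is a power of a norm, then

$$
R_{\rm col}(\ell)=\inf_{\|g\|=1}\int\ell\,|g|^2d\gamma . \tag{3}
$$

This is the familiar reduction to covariant measurements [1].

### C. The likelihood of a separable measurement

**Lemma 3.** *Consider a separable strategy and fix $z$. On the event $p_z(\omega)>0$, define the linear functionals $b_j(y)=\langle v_j,y\rangle/(\sqrt n\langle v_j,\phi_z\rangle)$. For every $y\in\mathbb C^m$,*

$$
\mathbb E_z\sum_{j=1}^n|b_j(y)|^2\le|y|^2 . \tag{4}
$$

*If $y\perp z$, then*

$$
\frac{p_{z+y}}{p_z}\ \ge\ e^{-|y|^2}\prod_{j=1}^n|1+b_j(y)|^2 . \tag{5}
$$

Lemmas 1–3 are proved in Appendix A. Inequality (4) is the computation behind the Gill–Massar bound [5]. However, Fisher information describes the product (5) only when all the $b_j$ are small, and a click of a null measurement has $b_j$ of order one. Our lower bounds will therefore work with the product itself.

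## III. Why separable measurements are not optimal for a qubit

Let $d=2$ and

$$
\ell(z)=(\operatorname{Re}z)^4+(\operatorname{Im}z)^4=\tfrac34|z|^4+\tfrac18(z^4+\bar z^4). \tag{6}
$$

Up to scale, this is the fourth-power error in the two transverse components of the Bloch vector.

Formula (3) gives $R_{\rm col}(|\cdot|^2)=1$. Hence the variances of any limit law satisfy $\sigma_1^2+\sigma_2^2\ge1$, which is the Holevo bound. A normal limit law therefore has risk at least $3(\sigma_1^4+\sigma_2^4)\ge3/2$, with equality for $Z$.

**Theorem 1.** *For the loss (6),*

$$
R_{\rm col}(\ell)<R_{\rm sep}(\ell)\le R_{\rm seq}(\ell)<\tfrac32 .
$$

The last inequality is achieved by the following procedure, in which $\Delta\ge16$ does not depend on $n$.

1. Apply the heterodyne estimator to half of the copies, obtaining $\tilde z$.
2. For $k=0,1,2,3$ in turn, measure copies in the basis containing $\psi_{\tilde z+i^k\Delta}$ until the orthogonal outcome, a *click*, occurs. Let $nT_k$ be the number of copies used. If $n/\Delta$ copies give no click, stop and output $\tilde z$.
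3. Apply the heterodyne estimator to the remaining fraction $t=\frac12-\sum_kT_k$ of the copies, and call the result $\tilde z+y$. Output

$$
\hat z=\tilde z+v,\qquad v=ty+\Delta\sum_ki^kT_k . \tag{7}
$$

The limit law of this procedure has risk $\frac32-6\Delta^{-4}+O(\Delta^{-6})$. The gain disappears as $\Delta\to\infty$, which is the regime of [7].

For the first inequality, (4) says that the zeros $\zeta$ of a separable likelihood satisfy $\mathbb E_z\sum_\zeta|z-\zeta|^{-2}\le1$. We show that the corresponding sum diverges for every minimiser of (3). Both arguments are given in Appendix B.

The effect is small for a qubit. Trial vectors in the span of $1$ and $z^4$ give $R_{\rm col}<1.483$. We now determine how large it can become.

## IV. A quantum Cramér–Rao bound for convex losses

Identify $\mathbb C^m$ with $\mathbb R^{2m}$, with scalar product $x\cdot y=\operatorname{Re}\langle x,y\rangle$. A Husimi density can have zeros, so it need not be a convolution with a Gaussian. The classical convolution theorem is thus unavailable. The next proposition replaces it.

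**Proposition 1.** *Let $X$ have density proportional to $|f(x)|^2e^{-|x|^2+b\cdot x}$, where $f\ne0$ is a holomorphic polynomial and $b\in\mathbb R^{2m}$. For every convex Lipschitz function $\varphi\ge0$,*

$$
\mathbb E\varphi(X)\ \ge\ \mathbb E\varphi\big(\mathbb EX+Z/\sqrt2\big).
$$

The proof, in Appendix C, reveals $X$ gradually in such a way that its conditional mean is a Brownian motion. An uncertainty relation shows that this can continue until time $1/4$.

**Theorem 2.** *In every dimension and for every loss,*

$$
\mathbb E\ell(Z/\sqrt2)\ \le\ R_{\rm col}(\ell)\ \le\ R_{\rm seq}(\ell)\ \le\ \mathbb E\ell(Z).
$$

*In particular, the heterodyne estimator on $2n$ copies is asymptotically at least as good as any collective strategy on $n$ copies.*

*Proof.* The upper bound is Lemma 1. For the lower bound, first let $\ell$ be Lipschitz, and take the strategy of Lemma 2. Apply Proposition 1 to each posterior (2), with $\varphi=\ell(\cdot/\sqrt h)$. The function $c\mapsto\mathbb E\varphi(c+Z/\sqrt2)$ is even and convex, so it is smallest at $c=0$. Hence $R>\mathbb E\ell(Z/\sqrt{2h})$. Now let $h\downarrow1$ and $R\downarrow R_{\rm col}(\ell)$.

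A general loss is the increasing limit of the Lipschitz losses $\inf_y\{\ell(y)+K|z-y|\}$ as $K\to\infty$. Monotone convergence completes the proof. ∎

Suppose that $\ell(e^{i\alpha}z)=\ell(z)$ for all real $\alpha$. By [16, Theorem 1], two plurisubharmonic functions of at most exponential growth are nonnegatively correlated under $\gamma$ if one of them is phase-invariant. Applying this to $\varphi$ and $|g_\omega|^2$ in the proof above gives $R_{\rm col}(\ell)=\mathbb E\ell(Z)$. This explains why no collective advantage appears for the fidelity or the trace distance.

## V. Achieving the factor of two

We will use norms $\ell(z)=\max_a|\operatorname{Re}\langle a,z\rangle|$, where $a$ ranges over a finite set of unit vectors. The observable $O_a=|a\rangle\langle0|+|0\rangle\langle a|$ satisfies

$$
\sqrt n\,\langle\psi_z,O_a\psi_z\rangle=2\operatorname{Re}\langle a,z\rangle+O(1/n).
$$

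So $\ell$ measures the largest error in a list of expectation values.

**Theorem 3.** *For every $\epsilon>0$ there are a dimension $d$ and a norm $\ell$ of this form such that*

$$
R_{\rm sep}(\ell)\ \ge\ (\sqrt2-\epsilon)\,R_{\rm col}(\ell).
$$

### A. The observables

**Lemma 4.** *For every $\eta>0$ there are $k$, $M$ and unit vectors $a_1,\dots,a_M\in\mathbb C^k$ with the following properties.*

*(a) $|\langle a_i,a_j\rangle|\le\eta$ for $i\ne j$.*

*(b) Let $I$ be uniform on $\{1,\dots,M\}$. For every unit vector $e$, the variable $U=\sqrt k\langle e,a_I\rangle$ can be coupled with a standard complex Gaussian $G$ so that $\mathbb E|U-G|^2\le\eta^2$.*

Random vectors have these properties (Appendix D). We take $L$ orthogonal copies of such a family. Thus $m=kL$, $z=(z_1,\dots,z_L)$, and

$$
\ell(z)=\max_{l\le L}N(z_l),\qquad N(w)=\max_{i\le M}|\operatorname{Re}\langle a_i,w\rangle| . \tag{8}
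$$

For large $L$ the risk is governed by the tail of the error in one block. On the exponential scale, $\mathbb P(N>\tau)$ is $e^{-\tau^2}$ for $Z$ and $e^{-2\tau^2}$ for $Z/\sqrt2$.

### B. The collective measurement

**Proposition 2.** *For every $\delta\in(0,1/10)$ there is $\eta>0$ with the following property. For any family satisfying (a) there is a constant $C$ such that, for all large $\tau$, some unit vector $g$ in the Fock space over $\mathbb C^k$ satisfies*

$$
\int_{N\ge\tau}N\,|g|^2d\gamma\ \le\ Ce^{-(2-10\delta)\tau^2}.
$$

Squeezing along $a_i$ doubles the tail exponent in that direction, but no state is squeezed along all the $a_i$. Instead, we let $g$ be squeezed along $a_i$ only in the region where $|\langle a_i,z\rangle|$ is large. By (a), only a few nearly orthogonal directions are active at any relevant point, and these squeezings are compatible. The construction is in Appendix E.

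### C. The bound for separable measurements

**Proposition 3.** *For every $\delta\in(0,1/10)$ there are $\eta,c_\delta>0$ with the following property. Take any family satisfying (b), any $L$ and any $\tau>0$. There is a compactly supported prior such that, for every $n$ and every separable strategy, the probability $q=\mathbb P(\ell(z-\hat z)\le\tau)$ satisfies*

$$
1-q\ \ge\ c_\delta\,L\,e^{-(1+10\delta)\tau^2}(q-\delta).
$$

*Moreover, $\ell$ is a norm.*

Each factor in (5) depends on a single linear functional. By (b), the values of that functional on the $a_i$ are almost rotationally symmetric. Since $\log|1+w|^2$ is subharmonic, the average logarithm of each factor cannot be much below zero. This holds for null measurements as well. The details are in Appendix F.

*Proof of Theorem 3.* Fix $\delta$. Choose $\eta$ small enough for both propositions, take a family from Lemma 4, and let $L\to\infty$.

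Use Proposition 2 with $\tau^2=\log L/(2-10\delta)$, and apply Lemma 1 to $g^{\otimes L}$. Since $\ell(z)\le\tau+\sum_lN(z_l)1\{N(z_l)\ge\tau\}$,

$$
R_{\rm col}(\ell)\le\sqrt{\frac{\log L}{2-10\delta}}+C .
$$

Next use Proposition 3 with $\tau^2=\log L/(1+11\delta)$. Then $Le^{-(1+10\delta)\tau^2}\to\infty$, so $q\le2\delta$ for large $L$, uniformly in $n$ and in the strategy. Hence

$$
R_{\rm sep}(\ell)\ge(1-2\delta)\sqrt{\frac{\log L}{1+11\delta}} .
$$

The ratio of the two bounds tends to $\sqrt2$ when $L\to\infty$ and then $\delta\to0$. ∎

The case $L=1$ gives the same separation at fixed dimension and high confidence. The probability of an error larger than $\tau$ is $O(e^{-(2-10\delta)\tau^2})$ for a collective measurement. For every separable measurement it is at least a constant times $e^{-(1+10\delta)\tau^2}$ in the worst case.

## VI. Estimating expectation values of mixed states

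Let $O_1,\dots,O_s$ be observables on $\mathbb C^d$, let $\theta(\sigma)=(\operatorname{Tr}\sigma O_i)_i$, and let $\|\cdot\|$ be any norm on $\mathbb R^s$. For a state $\rho$ of any rank, define

$$
R(\rho)=\sup_{r>0}\ \liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{d_B(\sigma,\rho)\le r/\sqrt n}\sqrt n\ \mathbb E_\sigma\|\hat\theta-\theta(\sigma)\| .
$$

Here $d_B$ is the Bures distance, and the infimum is over all measurements on $n$ copies.

**Corollary 1.** *Suppose that the matrix $V_{ij}=\operatorname{Re}\operatorname{Tr}(\rho O_iO_j)-\theta_i(\rho)\theta_j(\rho)$ is invertible, and let $\Gamma\sim N(0,V)$. Then*

$$
\mathbb E\|\Gamma\|\ \le\ R(\rho)\ \le\ \sqrt2\ \mathbb E\|\Gamma\| .
$$

As the target error $\varepsilon$ tends to zero, the number of copies needed near $\rho$ thus lies between $(\mathbb E\|\Gamma\|/\varepsilon)^2$ and twice that number. No assumption is made on the estimator. The lower bound is the new part, while the upper bound follows the purification method of [12,26]. Both are proved in Appendix G.

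## VII. Conclusions and outlook

The asymptotic optimality of single-copy measurements on pure states depends on the loss. It holds for quadratic and for phase-invariant losses, and it fails already for a qubit with fourth-power loss. Over all even convex losses and all dimensions, collective measurements reduce the number of copies by a factor of at most two, and this constant cannot be lowered.

Several questions remain open. The dimension in Theorem 3 is very large, and the measurement is not explicit. We do not know the largest gain in a fixed dimension. The exact sequential risk is unknown even in Theorem 1, where it leads to a control problem for the displacement of a null measurement. Finally, Proposition 1 uses the complex structure of the full model, and we make no claim about general submodels.

## Appendix A: Proofs of Lemmas 1–3

**Lemma 1.** (i) Fix $r$ and $K>0$, and replace $\hat z$ by $0$ whenever $|\hat z|>r+K$. Let $w$ be the original error. For $|z|\le r$ the new loss is at most

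$$
\ell(w)\,1\{|w|\le2r+K\}+1\{|w|\ge K\}\max_{|x|\le r}\ell(x).
$$

This function of $w$ is bounded and upper semicontinuous. So the upper limit of the maximal risk is at most $\mathbb E\ell(W)+\mathbb P(|W|\ge K)\max_{|x|\le r}\ell(x)$. Let $K\to\infty$.

(ii) Measure each copy with the POVM $(|0\rangle+|\xi\rangle)(\langle0|+\langle\xi|)\,\gamma(d\xi)$. With respect to $\gamma$, the outcome has density $|1+\langle\xi,z\rangle/\sqrt n|^2/(1+|z|^2/n)$. Its mean is $z/\sqrt n+O(n^{-3/2})$, its covariance tends to that of $Z$, and its fourth moment is bounded. Lyapunov's central limit theorem gives the claim for $\hat z=(t\sqrt n)^{-1}\sum_j\xi_j$.

(iii) Embed the symmetric subspace in Fock space by occupation numbers. By local asymptotic normality [7,23], the image of $\psi_z^{\otimes n}$ converges in norm to the coherent state $|z\rangle$, uniformly on bounded sets. Given $g$, let $\chi$ be the unit vector with $\langle\chi|w\rangle=g(w)e^{-|w|^2/2}$. Measure the POVM $\pi^{-m}D(\hat z)|\chi\rangle\langle\chi|D(\hat z)^*\,d\hat z$, where $D$ is the displacement operator. In the state $|z\rangle$, the error $z-\hat z$ has law $|g|^2\gamma$. ∎

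**Lemma 2.** Choose $R'$ with $R_{\mathcal C}(\ell)<R'<R$. For each $r$ there are $n$ and a strategy with risk at most $R'$ on $|z|\le r$. Let $K$ be the Lipschitz constant of $\ell^{1/p}$. Replace $\hat z$ by $0$ whenever $\ell(\hat z)^{1/p}>2Kr$. This does not increase the loss on $|z|\le r$, and afterwards the loss is at most $K^p(2r+|z|)^p$ everywhere.

Since $1\le(1+|z|^2/n)^n\le e^{|z|^2}$, the prior density is at most $(h/\pi)^me^{-(h-1)|z|^2}$. The contribution of $|z|>r$ to the average risk therefore tends to zero as $r\to\infty$, uniformly in $n$. For large $r$ the average risk is less than $R$.

By (1), the posterior density is proportional to $|f_\omega(z)|^2e^{-h|z|^2}$. Substituting $z=\hat z+w/\sqrt h$ gives (2). ∎

**Lemma 3.** Let $\Phi_j$ be $\phi_z^{\otimes n}$ with the $j$-th factor replaced by $y$. Where $p_z>0$,

$$
p_z\,|b_j(y)|^2=\frac{|\langle V_\omega,\Phi_j\rangle|^2}{n\|\phi_z\|^{2n}} .
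$$

The right side integrates to $|y|^2/(n\|\phi_z\|^2)\le|y|^2/n$, which gives (4). For (5), note that $f_\omega(z+y)/f_\omega(z)=\prod_j(1+b_j(y))$. If $y\perp z$, then also $\|\phi_{z+y}\|^2/\|\phi_z\|^2\le1+|y|^2/n$. ∎

## Appendix B: Proof of Theorem 1 on the qubit

### 1. Separable measurements are suboptimal

Write $Q(g)=\int\ell|g|^2d\gamma$ and $E=\inf_{\|g\|=1}Q(g)$, so that $E=R_{\rm col}$ by (3). For $g=\sum_jc_jz^j/\sqrt{j!}$ with $Q(g)<\infty$, equation (6) gives

$$
Q(g)=\sum_j\alpha_j|c_j|^2+2\sum_j\beta_j\operatorname{Re}(\bar c_jc_{j+4}),
$$

where $\alpha_j=\frac34(j+1)(j+2)$ and $\beta_j=\frac18\sqrt{(j+4)!/j!}$. In particular $E\le3/2$. Since $\ell\ge|z|^4/2$, we also have

$$
Q(g)\ge\tfrac12\int|z|^4|g|^2d\gamma=\tfrac12\sum_j(j+1)(j+2)|c_j|^2 . \tag{9}
$$

Suppose that $R_{\rm sep}=E$. We first construct a minimiser with few zeros, and then show that no such minimiser exists.

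*Near-minimisers with few zeros.* Given $\epsilon\in(0,1/4)$, apply Lemma 2 to separable strategies, with $h^2R<E+\epsilon$. Then $\mathbb EQ(g_\omega)<E+\epsilon$. Define

$$
B(g)=\int\sum_{\zeta:\,g(\zeta)=0}|w-\zeta|^{-2}\,|g(w)|^2\gamma(dw),
$$

counting zeros with multiplicity. Each nonconstant factor $\langle v_j,\phi_z\rangle$ of $f_\omega$ has one zero $\zeta_j$, and $b_j(1)=1/(z-\zeta_j)$. Averaging (4) over the prior gives $\mathbb EB(g_\omega)\le1/h\le1$.

Apply Markov's inequality to $B$ and to $Q-E\ge0$. It shows that some $g=g_\omega$ has both $B(g)\le2$ and $Q(g)<E+2\epsilon<2$. By (9) and the Cauchy–Schwarz inequality, $\int|w|^2|g|^2d\gamma\le2$. By Jensen's inequality, a zero $\zeta$ then contributes at least $(2|\zeta|^2+4)^{-1}$ to $B(g)$. Hence

$$
\sum_\zeta(|\zeta|^2+2)^{-1}\le4 . \tag{10}
$$

*Passing to the limit.* Let $\epsilon\to0$. By (9), a subsequence of these vectors converges in norm, and hence locally uniformly, to a unit vector $g$. Fatou's lemma gives $Q(g)=E$. Hurwitz's theorem shows that $g$ satisfies (10).

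The form $Q$ splits according to the residue of $j$ modulo 4. On the nonzero residues, (9) bounds it below by $3>E$ times the squared norm. Therefore $g(z)=G(z^4)$ for an entire function $G$.

*Growth of the minimiser.* Since $|g(z)|\le e^{|z|^2/2}$, the function $G$ has order at most $1/2$. Hadamard's theorem gives $G(w)=cw^s\prod_j(1-w/w_j)$, and (10) gives $\sum_j|w_j|^{-1/2}<\infty$. Using $\log(1+x)\le\sqrt x$ and dominated convergence, we obtain $\sum_j\log(1+|w/w_j|)=o(|w|^{1/2})$.

Thus $|g(z)|\le C_\epsilon e^{\epsilon|z|^2}$ for every $\epsilon>0$. Cauchy's estimate on the circle $|z|^2=j/\epsilon$ yields

$$
|c_j|\le C_\epsilon(e\sqrt\epsilon)^j\quad\text{for every }\epsilon>0. \tag{11}
$$

*Contradiction.* As a minimiser, $g$ satisfies

$$
\beta_{j-4}c_{j-4}+(\alpha_j-E)c_j+\beta_jc_{j+4}=0,\qquad j\ge4 .
$$

The ratios $\alpha_j/\beta_{j-4}$ and $\beta_j/\beta_{j-4}$ are bounded. So $s_j=|c_j|+|c_{j+4}|$ satisfies $s_j\le Ks_{j+4}$ for a constant $K$. By (11), $s_j\le K^ps_{j+4p}\to0$ as $p\to\infty$. Hence $g=0$, a contradiction.

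### 2. The four-click procedure

Let $u=z-\tilde z$, whose limit law is $\sqrt2Z$. In setting $k$, a copy clicks with probability $(|u-i^k\Delta|^2+o(1))/n$. In the limit, given $u$, the $T_k$ are therefore independent exponential variables with rates $|u-i^k\Delta|^2$, and the procedure stops if one of them exceeds $1/\Delta$. Otherwise $t\ge1/4$ and $y=u+Z'/\sqrt t$, where $Z'$ is an independent copy of $Z$. This describes the limit law. By Lemma 1(i), it is enough to compute its risk.

When the procedure does not stop, the joint density of $(u,T,y)$ is

$$
\frac{e^{-|u|^2/2}}{2\pi}\ \prod_{k=0}^3|u-i^k\Delta|^2e^{-T_k|u-i^k\Delta|^2}\ \cdot\frac t\pi e^{-t|y-u|^2}.
$$

As a function of $u$, this is proportional to $|1-u^4/\Delta^4|^2e^{-|u-v|^2}$, with $v$ as in (7). Given $(T,y)$, the error $w=u-v$ thus has law proportional to

$$
\big|1-(w+v)^4/\Delta^4\big|^2\,\gamma(dw). \tag{12}
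$$

By (6), the integral $\int(\ell-\frac32)w^jd\gamma$ vanishes for $0\le j\le3$ and equals 3 for $j=4$. Suppose that $|v|\le\Delta^{1/4}$. Then the integral of $\ell-\frac32$ against (12) is $-6\Delta^{-4}+O(\Delta^{-6})$, and the total mass of (12) is $1+O(\Delta^{-3})$. The conditional risk is therefore $\frac32-6\Delta^{-4}+O(\Delta^{-6})$, uniformly in such $v$.

It remains to bound the other events. The procedure stops with probability at most $\mathbb P(|u|>\Delta/2)+4e^{-\Delta/4}$. Also $|v|\le4+|u|+|Z'|$. So both stopping and the event $|v|>\Delta^{1/4}$ have probability $O(e^{-c\sqrt\Delta})$, and every moment of the error is bounded uniformly in $\Delta$. By the Cauchy–Schwarz inequality these events contribute $O(\Delta^{-6})$. The risk is below $3/2$ for large $\Delta$. ∎

## Appendix C: Proof of Proposition 1 on the convex order

For $b\in\mathbb R^{2m}$ and a real symmetric matrix $A\ge0$, consider the probability density

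$$
p_{b,A}(x)=|f(x)|^2\exp\big(-|x|^2+b\cdot x-\tfrac12x\cdot Ax-\Lambda_A(b)\big).
$$

Let $\bar x$ be its mean, $\Sigma>0$ its covariance, and $P=\Sigma^{-1}$. These are smooth functions of $(b,A)$ on the open set $A>-2\cdot\mathbf 1$. For a symmetric matrix $S$, write $S'=J^TSJ$, where $J$ is multiplication by $i$. Put $H=\mathbf 1+(A+A')/4$.

*An uncertainty relation.* We claim that

$$
P+P'\le4H . \tag{13}
$$

The form $x\cdot(A-A')x$ changes sign under $x\mapsto ix$, so it is the real part of a holomorphic quadratic form. Hence $p=p_{b,A}$ equals $|\tilde f|^2e^{-x\cdot Hx}$ for an entire function $\tilde f$. Off the zero set of $\tilde f$, which has measure zero,

$$
(\partial_v^2+\partial_{iv}^2)\log p=-4\,v\cdot Hv .
$$

Equivalently,

$$
\frac{(\partial_vp)^2+(\partial_{iv}p)^2}{p}=(\partial_v^2+\partial_{iv}^2)p+4(v\cdot Hv)\,p .
$$

Since $p$ is a Schwartz function, integration shows that $\mathcal I=\int\nabla p\,\nabla p^T/p$ satisfies $\mathcal I+\mathcal I'=4H$. This is a matrix form of Carlen's identity.

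Integration by parts and the Cauchy–Schwarz inequality give

$$
v\cdot Pv=-\int\big(Pv\cdot(x-\bar x)\big)\,\partial_vp\ \le\ (v\cdot Pv)^{1/2}(v\cdot\mathcal Iv)^{1/2}.
$$

So $P\le\mathcal I$, which proves (13).

*Localisation.* Let $B_t$ be a standard Brownian motion in $\mathbb R^{2m}$. Solve

$$
db_t=P_t\,dB_t+P_t^2\bar x_t\,dt,\qquad dA_t=P_t^2\,dt,\qquad (b_0,A_0)=(b,0),
$$

up to the explosion time, where subscripts refer to $p_t=p_{b_t,A_t}$. Note that $A_t\ge0$. Itô's formula gives

$$
dp_t(x)=p_t(x)\,(x-\bar x_t)\cdot P_t\,dB_t .
$$

It follows that $\int\varphi\,p_t$ is a local martingale and that $d\bar x_t=\Sigma_tP_t\,dB_t=dB_t$.

*No explosion before time $1/4$.* Let $h_t=\|H_t\|$. By (13), both $P_t$ and $P_t'$ lie between $0$ and $4h_t\mathbf 1$. Hence

$$
\frac{dH_t}{dt}=\frac{P_t^2+(P_t')^2}{4}\le h_t(P_t+P_t')\le4h_t^2\,\mathbf 1 .
$$

Thus $h_t\le1+4\int_0^th_s^2ds$, which implies $h_t\le(1-4t)^{-1}$.

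Fix $T<1/4$. Since $0\le A_t\le4H_t$, the matrices $A_t$ stay bounded up to time $T$. Almost surely, so does $\bar x_t=\bar x_0+B_t$.

To bound $b_t$, use the convexity of $\Lambda_A$, which gives $b\cdot\bar x\ge\Lambda_A(b)-\Lambda_A(0)$. For any $K>0$, restricting the normalising integral to the unit ball centred at $(K+1)b/|b|$ gives $\Lambda_A(b)\ge K|b|-C_K$, uniformly for bounded $A$. So $|\bar x|\to\infty$ as $|b|\to\infty$, uniformly for bounded $A$. Therefore $b_t$ is bounded too, and the solution exists on $[0,T]$.

*Conclusion.* A nonnegative local martingale is a supermartingale. Together with Jensen's inequality, this gives

$$
\mathbb E\varphi(X)\ \ge\ \mathbb E\int\varphi\,p_T\ \ge\ \mathbb E\varphi(\mathbb EX+B_T).
$$

Let $T\uparrow1/4$, and note that $B_{1/4}$ has the law of $Z/\sqrt2$. ∎

## Appendix D: Proof of Lemma 4

Take $M=\lceil e^{\sqrt k}\rceil$ independent uniform unit vectors, and let $k\to\infty$. For $i\ne j$ we have $\mathbb P(|\langle a_i,a_j\rangle|>\eta)=(1-\eta^2)^{k-1}$, where we may assume $\eta<1$. So (a) holds with probability tending to one.

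The law $\nu_k$ of $\sqrt k\langle e,a_1\rangle$ does not depend on $e$. It converges weakly to the standard complex Gaussian and has the same second moment. It therefore converges in the Wasserstein distance $W_2$.

Partition the disc of radius $\sqrt k$ into $O(k^3)$ cells of diameter at most $1/k$. Take a $1/k$-net of the unit sphere with at most $(3k)^{2k}$ points. For a fixed $e$ and a fixed cell, consider the fraction of the points $\sqrt k\langle e,a_i\rangle$ lying in the cell. By Hoeffding's inequality it is within $k^{-5}$ of its mean, except with probability $2e^{-2Mk^{-10}}$. With probability tending to one, this holds for all cells and all net points.

For each net point we can then couple the empirical law with $\nu_k$ so that the two variables share a cell, except with probability $O(k^{-2})$. This gives $W_2^2=O(1/k)$. Replacing an arbitrary $e$ by the nearest net point moves each $\sqrt k\langle e,a_i\rangle$ by at most $k^{-1/2}$. Hence (b) holds for large $k$. ∎

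## Appendix E: Proof of Proposition 2 on the collective measurement

Put $\kappa=2-10\delta$. We first construct a continuous plurisubharmonic function $u$ on $\mathbb C^k$ that is nonnegative near $0$ and satisfies

$$
u(z)\le(1-\delta)|z|^2-\kappa\,1\{N(z)\ge1\}. \tag{14}
$$

We then convert it into a vector of Fock space.

*Switching on the squeezing.* Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For $r\in(0,1)$ and $w\in\mathbb C$, set

$$
\beta(s)=\vartheta\Big(1+\frac{\log s}{\log(1/r)}\Big),\qquad\chi(w)=-\beta(|w|)\operatorname{Re}(w^2).
$$

Then $\chi=0$ for $|w|\le r$, and $\chi=|w|^2-2(\operatorname{Re}w)^2$ for $|w|\ge1$. Everywhere $\chi\le|w|^2$. With $s=|w|$,

$$
\partial\bar\partial\chi=-\tfrac14\big(\beta''(s)+5\beta'(s)/s\big)\operatorname{Re}(w^2)=O\big(1/\log(1/r)\big)
$$

uniformly as $r\to0$. Fix $r=r(\delta)$ so that $\partial\bar\partial\chi\ge-\delta$. Put $K=\lceil8/(\delta r^2)\rceil$ and $\eta=\delta/K$.

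*Few directions are active.* Let $\Omega=\{|z|^2<4/\delta\}$ and $S(z)=\{i:|\langle a_i,z\rangle|>r\}$. By (a), the Gram matrix of any $K$ or fewer of the $a_i$ has norm at most $1+\delta$. If $z\in\Omega$ and $|S(z)|\ge K$, we would get $Kr^2<(1+\delta)|z|^2<8/\delta$, which is false. Hence

$$
\sum_{i\in S(z)}|a_i\rangle\langle a_i|\le(1+\delta)\mathbf 1,\qquad z\in\Omega. \tag{15}
$$

Let $U(z)=\sum_i\chi(\langle a_i,z\rangle)$. Only indices in $S(z)$ contribute to $U$ and to its derivatives at $z$. By (15), the complex Hessian of $U$ on $\Omega$ is at least $-2\delta\mathbf 1$, and

$$
U(z)\le(1+\delta)|z|^2-2\cdot1\{N(z)\ge1\}.
$$

Therefore $u_0=(1-5\delta)(U+2\delta|z|^2)$ is plurisubharmonic on $\Omega$. It is nonnegative on $|z|\le r$ and satisfies

$$
u_0(z)\le(1-2\delta)|z|^2-\kappa\,1\{N(z)\ge1\}.
$$

The function $u_1=(1-\delta)|z|^2-2$ is at least $u_0$ on the shell $2/\delta\le|z|^2<4/\delta$. Define $u=\max(u_0,u_1)$ on $\Omega$ and $u=u_1$ elsewhere. This function is continuous and plurisubharmonic, is nonnegative on $|z|\le r$, and satisfies (14).

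*From the weight to a state.* We use the following result [21, Theorem 4.4.2]. Let $\Phi$ be plurisubharmonic on $\mathbb C^k$, and let $\alpha$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\Phi}<\infty$. Then $\bar\partial v=\alpha$ has a locally square integrable solution with

$$
\int|v|^2e^{-\Phi}(1+|z|^2)^{-2}dz\le\int|\alpha|^2e^{-\Phi}dz . \tag{16}
$$

For $\tau\ge1/r$, take $\Phi(z)=\tau^2u(z/\tau)+2k\log|z|$ and $\alpha=\bar\partial\xi$. Here $\xi$ is a fixed smooth function, supported in the unit ball and equal to 1 on $|z|\le1/2$. On the support of $\alpha$ we have $\Phi\ge-2k\log2$. So the right side of (16) is bounded independently of $\tau$.

The function $f=\xi-v$ is entire. Since $e^{-\Phi}$ is not integrable at the origin, (16) forces $v(0)=0$. Thus $f(0)=1$, and $\|f\|_{L^2(\gamma)}\ge1$.

For $|z|\ge1$ we have $f=-v$, and (14) gives

$$
|z|\,e^{-|z|^2}\le C'\,e^{-\Phi(z)}(1+|z|^2)^{-2}\,e^{-\kappa\tau^2 1\{N(z)\ge\tau\}},
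$$

where $C'=\sup_{s>0}s^{2k+1}(1+s^2)^2e^{-\delta s^2}$. By (16), $f\in\mathcal F$. Since $N(z)\le|z|$, we also get $\int_{N\ge\tau}N|f|^2d\gamma\le Ce^{-\kappa\tau^2}$, with $C$ independent of $\tau$. Take $g=f/\|f\|$. ∎

## Appendix F: Proof of Proposition 3 on separable measurements

Let $\nu$ be the law of $Y=\tau\,s\,t\,a_I\in\mathbb C^k$. Here $s$, $t$ and $I$ are independent, $s$ is a uniform sign, $t$ is uniform on the complex disc $|t-(1+2\delta)|\le\delta$, and $I$ is a uniform index. Note that $\operatorname{Re}t\ge1+\delta$ and $|t|\le1+3\delta$. We impose two conditions on $\eta\le1$ below, both depending only on $\delta$.

**Step 1: an estimate close to $0$ is far from most values of $Y$.** We claim that

$$
N(c)\le\tau\quad\Longrightarrow\quad\nu\{y:N(c-y)\le\tau\}\le\delta. \tag{17}
$$

Put $K=2\delta^{-3/2}$, and require $\eta^2<\mathbb E(|\operatorname{Re}G|-K)_+^2$. In (b), $|\operatorname{Re}U|$ must then exceed $K$ with positive probability. Hence $N(c)\ge K|c|/\sqrt k$ for all $c$. In particular $N$ and $\ell$ are norms.

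Property (b) also gives $\mathbb E|U|^2\le4$. So if $N(c)\le\tau$, then

$$
\mathbb E|\langle a_I,c\rangle|^2\le4|c|^2/k\le\delta^3\tau^2 .
$$

The event $N(c-Y)\le\tau$ implies $|\operatorname{Re}\langle a_I,c\rangle|\ge\delta\tau$. Markov's inequality gives (17).

**Step 2: one factor of the likelihood.** We claim that every complex linear functional $b$ on $\mathbb C^k$ satisfies

$$
\mathbb E\log|1+b(Y)|^2\ge-\delta^3\tau^2\|b\|^2/k . \tag{18}
$$

Define

$$
\Psi(w)=\mathbb E\log|1+stw|^2=\mathbb E\log|1-t^2w^2| .
$$

This function is subharmonic, and $\Psi(0)=0$. It is locally Lipschitz, with $|\nabla\Psi(w)|\le C_\delta|w|$. For $|w|\le1/2$ this follows by differentiation, since $|tw|\le0.65$. For $|w|\ge1/2$, the gradient of $\log|1\pm tw|$ has length $|t|/(|w|\,|t\pm1/w|)$, and $\mathbb E|t-\zeta|^{-1}\le2/\delta$ for every $\zeta\in\mathbb C$.

Write $b(\tau a_I)=\sigma U$, with $U$ as in (b) and $\sigma=\tau\|b\|/\sqrt k$. Since $G$ is rotationally symmetric, subharmonicity gives $\mathbb E\Psi(\sigma G)\ge0$. Moreover,

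$$
|\mathbb E\Psi(\sigma U)-\mathbb E\Psi(\sigma G)|\le C_\delta\sigma^2\,\mathbb E\big[(|U|+|G|)\,|U-G|\big]\le3C_\delta\sigma^2\eta .
$$

Requiring $3C_\delta\eta\le\delta^3$ proves (18).

**Step 3: changing one block.** Fix $l$ and a parameter $z$ with $z_l=0$. Regard $y\in\mathbb C^k$ as a vector in block $l$, so that $y\perp z$. Put $\Lambda_y=p_{z+y}/p_z$, and restrict the functionals $b_j$ of Lemma 3 to this block. Let $\mathcal G_l$ be the event

$$
\sum_j\|b_j\|^2\le k/\delta^2\quad\text{and}\quad\int\Lambda_y\,\nu(dy)\le\delta^{-2}.
$$

Summing (4) over an orthonormal basis gives $\mathbb E_z\sum_j\|b_j\|^2\le k$. Also $\mathbb E_z\Lambda_y\le1$. Hence $\mathbb P_z(\mathcal G_l)\ge1-2\delta^2$. On $\mathcal G_l$, inequalities (5) and (18) give

$$
\int\log\Lambda_y\,\nu(dy)\ge-\big((1+3\delta)^2+\delta\big)\tau^2\ge-(1+8\delta)\tau^2 .
$$

Suppose in addition that $N(\hat z_l)\le\tau$, and let $D=\{y:N(\hat z_l-y)>\tau\}$. By (17), $\nu(D)\ge1-\delta$. Since $\log\Lambda_y\le\Lambda_y$,

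$$
\int_D\log\Lambda_y\,\nu(dy)\ge-(1+8\delta)\tau^2-\delta^{-2}.
$$

Jensen's inequality on $D$, together with $(1+8\delta)/(1-\delta)\le1+10\delta$, now gives

$$
\int_D\Lambda_y\,\nu(dy)\ge c_\delta'\,e^{-(1+10\delta)\tau^2}, \tag{19}
$$

where $c_\delta'>0$ depends only on $\delta$.

**Step 4: the prior.** Let the blocks $z_l$ be independent. Each is drawn from $\nu$ with probability $\delta^2$, and equals $0$ otherwise. Let $S$ be the event that $N(z_l-\hat z_l)\le\tau$ for all $l$, so that $q=\mathbb P(S)$. Let $S_l$ be the event that this inequality fails in block $l$ and in no other block.

Keep only the part of the prior in which $z_l$ is drawn from $\nu$, and change measure to $z_l=0$. This gives

$$
\mathbb P(S_l)\ \ge\ \delta^2\,\mathbb E\Big[1_{S\cap\mathcal G_l}\int_D\Lambda_y\,\nu(dy)\ \Big|\ z_l=0\Big].
$$

We have $\mathbb P(S\mid z_l=0)\ge q-\delta^2$. Hence $\mathbb P(S\cap\mathcal G_l\mid z_l=0)\ge q-3\delta^2\ge q-\delta$. By (19),

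$$
\mathbb P(S_l)\ge\delta^2c_\delta'\,e^{-(1+10\delta)\tau^2}(q-\delta).
$$

The events $S,S_1,\dots,S_L$ are disjoint. Summing over $l$ proves the proposition. ∎

## Appendix G: Proof of Corollary 1

Let $|0\rangle\in\mathbb C^d\otimes\mathbb C^d$ purify a state $\sigma$, and let $\sigma_z$ be the first marginal of $\psi_z$. Define a real linear map $T$ by

$$
(Tz)_i=2\operatorname{Re}\langle a_i,z\rangle,\qquad a_i=\big(O_i\otimes\mathbf 1-\theta_i(\sigma)\big)|0\rangle .
$$

Direct expansion gives, uniformly in $\sigma$, its purification and $z$,

$$
\sqrt n\,\big(\theta(\sigma_z)-\theta(\sigma)\big)=Tz+O(|z|^2/\sqrt n). \tag{20}
$$

The vector $TZ$ is centred normal with covariance $2\operatorname{Re}\langle a_i,a_j\rangle$. This is twice the covariance matrix of the observables in the state $\sigma$.

*Lower bound.* Take $\sigma=\rho$. Then $d_B(\sigma_z,\rho)\le|z|/\sqrt n$, and $T$ is onto because $V$ is invertible. Given an estimator $\hat\theta$, use a right inverse of $T$ to define $\hat z$ with $T\hat z=\sqrt n(\hat\theta-\theta(\rho))$. By (20), $R(\rho)\ge R_{\rm col}(\ell)$ for the loss $\ell(z)=\|Tz\|$. Theorem 2 gives $R(\rho)\ge\mathbb E\|TZ\|/\sqrt2=\mathbb E\|\Gamma\|$.

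*Upper bound.* There is a channel that maps $\sigma^{\otimes n}$ to $n$ copies of a Haar-random purification of $\sigma$ in $\mathbb C^d\otimes\mathbb C^d$, for every $\sigma$ ([24]; see also [25, Lemma 1]). Apply this channel, and then the covariant measurement proportional to $|\hat\psi\rangle\langle\hat\psi|^{\otimes n}d\hat\psi$ [4]. Report the expectations of the $O_i\otimes\mathbf 1$ in the state $\hat\psi$.

In coordinates centred at the true purification, $\hat\psi=\psi_z$, where $z$ has density proportional to $(1+|z|^2/n)^{-n-d^2}$. This law converges to $\gamma$, with bounded second moments for large $n$. By (20) and the continuity of the covariance matrix, the rescaled risk tends to $\sqrt2\,\mathbb E\|\Gamma\|$, uniformly over $d_B(\sigma,\rho)\le r/\sqrt n$. ∎
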